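\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\begin{document}

\begin{center}
{\LARGE\textbf{Lagrange Multipliers for\medskip}}

{\LARGE\textbf{Infinite Stochastic Teams}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quotation}
\textbf{Abstract.} Evstigneev, Vanaei and Zhitlukhin obtained integrable
Lagrange multipliers for the material and informational constraints of a
finite, partially ordered team. We find all countable partial orders for
which their theorem holds: they are exactly those in which no agent is
followed by an infinite chain. For every countable team acting at integer
times, with any horizon and any length of memory, the theorem holds once a
single scalar multiplier is added. We also give conditions under which this
scalar can be taken to be zero. The recourse assumption is not strengthened,
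and interior points of the decision sets are needed only to make the
informational multipliers integrable and summable.\medskip

\textbf{Keywords} \ Infinite teams, Stochastic programming, Lagrangian
relaxation, Relatively complete recourse, Shadow prices on information

\textbf{MSC2020:} 90C15, 90C46, 93E20, 90B70
\end{quotation}

\section{Introduction}

\textbf{1. Finite teams.} A team, in the sense of Marschak and Radner
\cite{MR}, is a group of agents who share an objective but not their
information. Evstigneev, Vanaei and Zhitlukhin \cite{EVZ} treat convex team
problems as stochastic programs indexed by a finite partially ordered set
$T$. Their Theorem 1 states that, under two Slater conditions and a recourse
condition, both the material constraints (almost sure inequalities) and the
informational constraints (measurability requirements) can be priced by
integrable random vectors.

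The approach goes back to Rockafellar and Wets \cite{RW1,RW2,RW3}, who
considered finitely many linearly ordered stages and related singular
multipliers to the constraints that later stages induce on earlier ones. In
that setting, and for integral objectives, Pennanen and Perkki\"o
\cite{PP1,PP2} have weakened the boundedness, interiority and recourse
assumptions. For finite directed graphs see also Evstigneev \cite{E}.

\textbf{2. Infinitely many agents.} Infinite horizons and large populations
both lead to infinite $T$; for the latter see Sanjari and Y\"uksel
\cite{SY}. Two difficulties then arise. First, a multiplier may place mass
``at infinity'' in $T$. This is the phenomenon of price bubbles
\cite{Bewley,GL}. Conditions that exclude it were given by Dechert
\cite{Dechert}, Rustichini \cite{Rustichini}, and Le Van and Saglam
\cite{LS}. In deterministic problems the decomposition of $\ell_\infty^*$
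allows one to represent this mass by one extra term in the Lagrangian; cf.\
Hantoute, Kruger and L\'opez \cite{HKL}. Second, a multiplier may be singular
with respect to the probability. Singular parts are usually removed by
induction backwards from the last agent, and there may be no last agent.

The closest work on infinite stochastic systems that we know is that of
Evstigneev and Taksar \cite{ET}. They use the biting lemma to obtain
sufficient conditions for $L_1$ multipliers on infinite directed graphs.

\textbf{3. Contribution.} We keep the model and the recourse condition of
\cite{EVZ} and let $T$ be countable. Theorem 1 shows that, under an order
condition satisfied whenever agents act at integer times, the second
difficulty can always be overcome and the first costs only one number.
Theorem 2 gives a condition under which this number can be taken to be zero.
Theorem 3 describes exactly the orders on which the theorem of \cite{EVZ}
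holds with no extra term. We know of no earlier stochastic counterpart of
Theorem 1 and of no earlier form of Theorem 3. Some special cases of Theorem
2, such as locally interacting agents, may overlap with \cite{ET} and with
the deterministic results above; we claim no priority for those.

Like \cite{RW1,EVZ}, we use the Yosida--Hewitt theorem and alter programs on
small events. The new ingredient is a pair of maximality arguments. The first
relaxes any finite group of constraints while all the others, including later
ones, stay in force. The second produces one price system that serves all
finite groups at once.

The statements are in Section 2 and the proofs in Section 3. Section 4
contains special cases and examples. Standard tools are listed in the
Appendix.

\section{Model and results}

\textbf{1. The model.} Let $(T,\preccurlyeq)$ be a non-empty, finite or
countable, partially ordered set of agents. The \textit{future} of
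$J\subseteq T$ is
\[
J^{\uparrow}=\{t:\ t\succcurlyeq s\text{ for some }s\in J\}.
\]
A set $S\subseteq T$ is \textit{initial} if $t\prec s\in S$ implies $t\in S$.
Thus $T\setminus J^{\uparrow}$ is initial. A \textit{chain} is a linearly
ordered subset. Increasing and decreasing sequences in $T$ are understood in
the strict sense.

On a probability space $(\Omega,\mathcal F,P)$ we are given $\sigma$-algebras
$\mathcal F_t\subseteq\mathcal F$ with $\mathcal F_t\subseteq\mathcal F_s$ for
$t\prec s$. Put $E_t=E(\cdot\mid\mathcal F_t)$. Agent $t$ chooses from a
non-empty set $A_t(\omega)\subseteq V_t=\mathbb R^{m_t}$. A \textit{program}
is a family $x=(x_t)_{t\in T}$ of $\mathcal F$-measurable functions with
$x_t\in A_t$ a.s. It is \textit{adapted} if each $x_t$ is
$\mathcal F_t$-measurable. Functions equal a.s.\ are identified. Let $X$ be
the set of programs and $H$ the set of adapted programs. Convergence of
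programs means a.s.\ convergence of every component.

Each agent has a constraint function $g_t(\omega,a^t)$ with values in
$W_t=\mathbb R^{l_t}$, where $a^t=(a_i)_{i\preccurlyeq t}$. We write $g_t(x)$
for the random vector $g_t(\omega,x^t(\omega))$. Vector inequalities are
coordinatewise, and juxtaposition of vectors denotes the scalar product. For
$S\subseteq T$ put
\[
Q(S)=\{x\in H:\ g_t(x)\ge0\text{ a.s. for all }t\in S\},\qquad Q=Q(T).
\]
Programs in $Q$ are \textit{feasible}. Given $F:X\to\mathbb R$, we consider
the problem
\[
(\mathcal P)\qquad\text{maximize }F(x)\text{ over }x\in Q
\]
and denote its value by $v$. The following are the hypotheses of \cite{EVZ},
with the same labels.

\begin{itemize}
\item[(A)] Each $A_t(\omega)$ is closed, convex, bounded uniformly in
$\omega$, and $\mathcal F_t$-measurable (its distance from any fixed point is
$\mathcal F_t$-measurable).

\item[(B)] Each $g_t$ is measurable for the product of $\mathcal F_t$ and the
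Borel $\sigma$-algebra. On $\prod_{i\preccurlyeq t}A_i(\omega)$ its
coordinates are concave, continuous in the product topology, and bounded in
absolute value by a constant $c$.

\item[(C)] $F$ is concave, and $F(x^{[k]})\to F(x)$ whenever $x^{[k]}\to x$ in
$X$.

\item[(D)] For some $\mathring x\in H$ and $\theta>0$, every $A_t(\omega)$
contains the closed ball of radius $\theta$ around $\mathring x_t(\omega)$.

\item[(E)] For some $\hat x\in H$ and some number $\kappa>0$, all coordinates
of all $g_t(\hat x)$ are at least $\kappa$ a.s.

\item[(F)] If $s\in T$ and $x\in Q(\{t:t\prec s\})$, then changing $x_s$ alone
can produce an adapted program $\tilde x$ with $g_s(\tilde x)\ge0$ a.s.
\end{itemize}

In place of the finiteness of $T$ we use the following condition.

\begin{itemize}
\item[(O)] No set $\{s\}^{\uparrow}$ contains an infinite decreasing sequence.
\end{itemize}

We say that the agents \textit{act at integer times} if there is a function
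$n:T\to\mathbb Z$ with $n(t)<n(s)$ for $t\prec s$. In this case (O) holds.
Time may be unbounded in both directions, infinitely many agents may act at
each date, and a constraint may involve infinitely many decisions.

\textbf{2. Stochastic Lagrange multipliers.} A \textit{price system} is a
family $p=(p_t)$ of non-negative functions $p_t\in L_1(\mathcal F_t,W_t)$.
Write $|p_t|_1$ for the sum of the coordinates of $p_t$, and put
\[
\langle p,g(x)\rangle=\sum_{t\in T}Ep_tg_t(x).
\]
For infinite $T$ define the \textit{asymptotic slack} of $x\in H$ by
\[
\gamma(x)=\sup_{J\text{ finite}}\ \inf_{t\notin J}\
\operatorname{ess\,inf}\ \min_{j\le l_t}g_{t,j}(x).
\]
It is a limit of concave functionals and so is concave. Also $|\gamma|\le c$
and $\gamma(\hat x)\ge\kappa$. For finite $T$ put $\gamma=0$. We call $x\in H$
\textit{asymptotically feasible} if $\gamma(x)\ge0$. For $x\in X$ let
$x^{\rm ad}=(E_tx_t)_{t\in T}$. This is an adapted program by
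(FA4).\footnote{Statements (FA1)--(FA5) are in the Appendix.}

\textbf{Definition.} A triple $(p,q,\beta)$ is a system of \textit{extended
multipliers} if:

\begin{itemize}
\item[(a)] $p$ is a price system with $\sum_tE|p_t|_1<\infty$, and
$\beta\ge0$ is a number;

\item[(b)] each $q_t:\Omega\to V_t$ is $\mathcal F$-measurable,
$q_t(x_t-y_t)$ is integrable for all $x,y\in X$, and
\[
\sum_{t\in T}\ \sup_{x\in X,\,y\in H}Eq_t(x_t-y_t)<\infty;
\]

\item[(c)] $L(x)+\beta\gamma(x^{\rm ad})\le v$ for all $x\in X$, where
\[
L(x)=F(x)+\sum_{t\in T}Ep_tg_t(x)+\sum_{t\in T}Eq_t(x_t-E_tx_t).
\]
\end{itemize}

If this holds with $\beta=0$, we call $(p,q)$ \textit{stochastic Lagrange
multipliers}.

The first series in $L$ converges absolutely. By (b), the second has a
well-defined sum in $[-\infty,\infty)$. Substituting a solution $\bar x$ into
(c) gives $L(\bar x)=v$ and the complementary slackness relations
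$Ep_tg_t(\bar x)=0$, $\beta\gamma(\bar x)=0$. Substituting $\hat x$ gives, for
infinite $T$,
\[
\kappa\Big(\beta+\sum_tE|p_t|_1\Big)\le v-F(\hat x),
\]
so the summability in (a) is forced by (c). If (D) holds, take
$y=\mathring x$ and $x_t=\mathring x_t+\theta q_t/|q_t|$ in (b), with
$0/0=0$. This yields
\begin{equation}
\sum_{t\in T}E|q_t|<\infty. \label{qsum}
\end{equation}

\textbf{3. The main results.} Conditions (A)--(C), (E) and (F) are assumed
throughout. Condition (D) is assumed only where it is mentioned.

\textbf{Theorem 1.} \textit{Under (O), problem $(\mathcal P)$ has a solution
and a system of extended multipliers. If (D) holds, they satisfy
(\ref{qsum}).}

For finite $T$ we have $\gamma=0$, so this contains Theorem 1 of \cite{EVZ}.
The next condition removes $\beta$ for infinite $T$.

\begin{itemize}
\item[(G)] There is an initial set $S$, possibly empty, which contains no
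infinite increasing sequence and is such that every $x\in Q(S)$ is a limit of
asymptotically feasible programs.
\end{itemize}

\textbf{Theorem 2.} \textit{Under (O) and (G), problem $(\mathcal P)$ has
stochastic Lagrange multipliers.}

\textbf{Theorem 3.} \textit{For any countable partially ordered set $T$ the
following are equivalent.}

\begin{itemize}
\item[(i)] \textit{Every problem on $T$ satisfying (A)--(C), (E) and (F) has
stochastic Lagrange multipliers.}

\item[(ii)] \textit{Every deterministic problem on $T$ satisfying (A)--(F),
with $A_t=[-1,1]$, scalar affine $g_t$ and linear $F$, has such multipliers.}

\item[(iii)] \textit{No set $\{s\}^{\uparrow}$, $s\in T$, contains an infinite
chain.}
\end{itemize}

The existence results rest on the following proposition, which needs no
uniformity in $t$.

\textbf{Proposition 1.} \textit{Assume (O), and allow the constants in (B) and
(E) to depend on the agent: $c=c_t$, $\kappa=\kappa_t>0$. Then there is a
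price system $p$ such that
\[
F(x)+\langle p,g(x)\rangle\le v
\]
for every adapted program $x$ that violates only finitely many of the
constraints $g_t(x)\ge0$.}

\textbf{Remark.} Step 3 of the proof in \cite{EVZ} applies (F) to an arbitrary
adapted program. It concludes that the absolutely continuous parts of any
multipliers in $L_\infty^*$ are again multipliers. This is valid under
\textit{complete recourse}, that is, when (F) holds for all $x\in H$. Under
(F) itself it can fail (Example 3 in Section 4). Our proofs use (F) only as
stated, so they also justify the finite theorem in its stated form.

\section{Proofs}

In steps 1--4 the constants $c_t$ and $\kappa_t$ may depend on $t$. In steps
2--7 we assume (O). The indicator of an event $\Gamma$ is denoted by
$\chi_\Gamma$ and its complement by $\bar\Gamma$.

\textbf{1. Existence of a solution.} Choose weights $w_t>0$ for which $H$ is
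bounded in the Hilbert space of adapted families with squared norm
$\sum_tw_tE|x_t|^2$. A norm convergent sequence has a subsequence all of whose
components converge a.s. By (A)--(C), the sets $\{x\in Q:F(x)\ge r\}$ are
therefore closed and convex, and so weakly compact. Since $\hat x\in Q$, we
have $v>-\infty$. For $r<v$ these sets are non-empty and nested. Any point of
their intersection is a solution. In particular, $v$ is finite.

\textbf{2. Continuation of programs.} If $J$ is finite, then $J^{\uparrow}$
contains no infinite decreasing sequence. Otherwise infinitely many of its
terms would lie in one set $\{s\}^{\uparrow}$, $s\in J$. Hence the next lemma
applies whenever $S'\setminus S\subseteq J^{\uparrow}$ with $J$ finite.

\textbf{Lemma 1.} \textit{Let $S\subseteq S'$ be initial sets such that
$S'\setminus S$ contains no infinite decreasing sequence. For each
$x\in Q(S)$ there is $y\in Q(S')$ equal to $x$ outside $S'\setminus S$.}

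\textit{Proof.} Put $y_t=x_t$ outside $S'\setminus S$. As $S$ is initial, the
constraints indexed by $S$ will hold for $y$. Define the remaining components
by well-founded recursion. Let $s\in S'\setminus S$. All $t\prec s$ belong to
$S'$, so we may suppose that their decisions $y_t$ have been defined and
satisfy their constraints. Apply (F) to the program equal to $y_t$ for
$t\prec s$ and to $x_t$ otherwise. This gives $y_s$ satisfying the constraint
of agent $s$.\hfill$\square$

\textbf{3. Relaxation of finitely many material constraints.}

\textbf{Lemma 2.} \textit{Let $J\subseteq T$ be finite, and let $\Phi$ be a
real concave functional on $Q(T\setminus J)$ with $\Phi\le0$ on $Q$. Suppose
that}
\begin{equation}
\Phi(x)\le\liminf_k\Phi(x^{[k]}) \label{lsc}
\end{equation}
\textit{whenever $x^{[k]},x\in Q$, $x^{[k]}\to x$, and $x^{[k]}=x$ outside
$J^{\uparrow}$. Then there is a price system $p$, vanishing outside $J$, such
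that $\Phi+\langle p,g\rangle\le0$ on $Q(T\setminus J)$.}

\textit{Proof.} We use induction on the size of $J$. The case $J=\emptyset$ is
trivial. Let $I\ne\emptyset$ be the set of minimal elements of $J$, and put
$K=J\setminus I$ and $S=T\setminus J^{\uparrow}$. Write $x_S=(x_t)_{t\in S}$.
By Lemma 1,
\[
Y:=\{x_S:x\in Q\}=\{x_S:x\in Q(S)\}.
\]
This set is convex. It is a single point if $S=\emptyset$.

Let $\mathcal M$ be the class of all concave functions $\mu:Y\to[0,\infty)$
such that
\[
\Phi(x)+\mu(x_S)\le0\qquad(x\in Q).
\]
No continuity is required of $\mu$. The class contains $0$ and is bounded at
each point of $Y$. The pointwise supremum of a non-empty linearly ordered
subclass is concave and belongs to $\mathcal M$. By Zorn's lemma,
$\mathcal M$ has a maximal element $\mu$. Since
$Q(T\setminus J)\subseteq Q(S)$, we may define
\[
\Phi'(x)=\Phi(x)+\mu(x_S)\qquad(x\in Q(T\setminus J)).
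\]
This functional satisfies the same hypotheses as $\Phi$, because $x_S$ is
constant along the sequences in (\ref{lsc}).

Since $K^{\uparrow}\subseteq J^{\uparrow}$, the induction hypothesis applies
to $K$ and $\Phi'$. It gives a price system $p'$, vanishing outside $K$, with
$\Phi'+\langle p',g\rangle\le0$ on
\[
Q(T\setminus K)=\{x\in Q(T\setminus J):\ g_s(x)\ge0,\ s\in I\}.
\]
By (E) and (FA1) there are non-negative
$\pi_s\in L_\infty(\mathcal F_s,W_s)^*$, $s\in I$, such that
\begin{equation}
\Phi'(x)+\langle p',g(x)\rangle+\sum_{s\in I}\pi_s(g_s(x))\le0
\qquad(x\in Q(T\setminus J)). \label{kt}
\end{equation}
It suffices to show that each $\pi_s$ is absolutely continuous. Their
densities, together with $p'$, then form the required $p$, because
$\Phi\le\Phi'$.

Fix $s\in I$. Let $\sigma\ge0$ be the singular part of $\pi_s$, and let
$\Gamma_k\in\mathcal F_s$ be the events associated with it in (FA3). Dropping
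non-negative terms from (\ref{kt}), we get
\begin{equation}
\Phi'(x)+\sigma(g_s(x))\le0\qquad(x\in Q). \label{one}
\end{equation}
We claim that the two terms can be decoupled:
\begin{equation}
\Phi'(x)+\sigma(g_s(y))\le0\qquad(x,y\in Q,\ x_S=y_S). \label{two}
\end{equation}

Take such $x$ and $y$, and replace $x_s$ by $y_s$ in $x$. Since $s$ is minimal
in $J$, every $t\prec s$ lies in $S$. The new program therefore has the same
value of $g_s$ as $y$. For $t\notin\{s\}^{\uparrow}$ it has the same value of
$g_t$ as $x$. So it satisfies the constraints on the initial set
$T\setminus\{t:t\succ s\}$. Lemma 1 now gives $z\in Q$ with
\[
z=x\text{ outside }\{s\}^{\uparrow},\qquad g_s(z)=g_s(y).
\]
Put $x^{[k]}=\chi_{\Gamma_k}z+\chi_{\bar\Gamma_k}x$. This program is adapted,
since $\Gamma_k\in\mathcal F_t$ for $t\succcurlyeq s$ and $z_t=x_t$ for the
other $t$. It is feasible, since the constraints are pointwise in $\omega$.
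Moreover, $x^{[k]}\to x$, $x^{[k]}_S=x_S$, and
$\sigma(g_s(x^{[k]}))=\sigma(g_s(y))$. Substituting $x^{[k]}$ into (\ref{one})
and using (\ref{lsc}) for $\Phi'$, we obtain (\ref{two}).

Now define
\[
\psi(\eta)=\sup\{\sigma(g_s(y)):\ y\in Q,\ y_S=\eta\}\qquad(\eta\in Y).
\]
This function is finite, non-negative and concave. By (\ref{two}),
$\mu+\psi\in\mathcal M$, so $\psi=0$ by the maximality of $\mu$. With
$e=(1,\dots,1)$ we get
\[
0=\psi(\hat x_S)\ge\sigma(g_s(\hat x))\ge\kappa_s\sigma(e).
\]
A non-negative functional vanishing at $e$ is zero. Thus
$\sigma=0$.\hfill$\square$

\textbf{4. Proof of Proposition 1.} Let $\Pi$ be the set of price systems $p$
with $F+\langle p,g\rangle\le v$ on $Q$. All terms of the series are
non-negative here. We have $0\in\Pi$, and
\begin{equation}
\sum_t\kappa_tE|p_t|_1\le\langle p,g(\hat x)\rangle\le v-F(\hat x)
\qquad(p\in\Pi). \label{bound}
\end{equation}
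Choose $0=p^{[0]}\le p^{[1]}\le\cdots$ in $\Pi$ so that
\[
\langle p^{[k]},g(\hat x)\rangle\ge
\sup\{\langle p,g(\hat x)\rangle:\ p\in\Pi,\ p\ge p^{[k-1]}\}-1/k.
\]
By (\ref{bound}) and monotone convergence, $p=\lim_kp^{[k]}$ belongs to $\Pi$.
If $p'$ is a price system and $p+p'\in\Pi$, then
$\langle p',g(\hat x)\rangle\le1/k$ for all $k$, whence $p'=0$. We fix this
$p$ and put
\begin{equation}
\Phi(x)=F(x)+\langle p,g(x)\rangle-v. \label{Phi}
\end{equation}
Then $\Phi\le0$ on $Q$, and for every price system $p'$,
\begin{equation}
\Phi+\langle p',g\rangle\le0\text{ on }Q\quad\Longrightarrow\quad p'=0.
\label{max}
\end{equation}

Let $J$ be finite and $x\in Q(T\setminus J)$. For small $\varepsilon>0$ the
program $x'=\varepsilon x+(1-\varepsilon)\hat x$ is feasible, and
$g_t(x')\ge\varepsilon g_t(x)$. Hence
\[
0\le\varepsilon\sum_{t\notin J}Ep_tg_t(x)\le\langle p,g(x')\rangle
\le v-F(x').
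\]
So $\Phi$ is a real concave functional on $Q(T\setminus J)$. It satisfies
(\ref{lsc}) by (C) and Fatou's lemma. The price system given by Lemma 2 is
zero by (\ref{max}). Therefore
\begin{equation}
\Phi\le0\text{ on }Q(T\setminus J)\text{ for every finite }J, \label{fin}
\end{equation}
as required.\hfill$\square$

\textbf{5. Relaxation of informational constraints.} Since $\gamma$ need not
be continuous, we allow a discontinuous term in the next lemma.

\textbf{Lemma 3.} \textit{Let $\Phi:X\to\mathbb R$ be concave and continuous
in the sense of (C). Let $\Psi:H\to\mathbb R$ be concave and bounded, and
suppose that $\Phi+\Psi\le0$ on $H$. Then there is a family $q$ satisfying (b)
such that}
\begin{equation}
\Phi(x)+\Psi(y)+\sum_{t\in T}Eq_t(x_t-y_t)\le0\qquad(x\in X,\ y\in H).
\label{info}
\end{equation}

\textit{Proof.} By (FA5) there are $x^\circ\in H$, $\mathcal F_t$-measurable
matrices $M_t$ and constants $r_t$ such that
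\begin{equation}
x^\circ_t+M_t\mathbb B_t\subseteq A_t\subseteq x^\circ_t+r_tM_t\mathbb B_t,
\label{ell}
\end{equation}
where $\mathbb B_t$ is the closed unit ball of $V_t$. The Moore--Penrose
inverse $M_t^+$ is measurable. For any programs $x,y$ the vector
$\xi=M_t^+(x_t-y_t)$ satisfies
\begin{equation}
M_t\xi=x_t-y_t,\qquad|\xi|\le2r_t. \label{xi}
\end{equation}
Let $Z$ be the algebraic direct sum of the spaces
$Z_t=\{M_t\xi:\xi\in L_\infty(\mathcal F,V_t)\}$. Call $(x,y)\in X\times H$ a
\textit{finite pair} if $x_t=y_t$ for all but finitely many $t$. The
differences $x-y$ of finite pairs form a convex set $U\subseteq Z$. It is
absorbing by the first inclusion in (\ref{ell}). For $z\in U$ put
\[
\varphi(z)=\sup\{\Phi(x)+\Psi(y):\ (x,y)\text{ is a finite pair},\ x-y=z\}.
\]
Then $\varphi(0)\le0$. Given $z\in U$, fix $\varepsilon>0$ and a finite pair
with $x'-y'=-\varepsilon z$. If $x-y=z$, concavity gives
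\[
\varepsilon[\Phi(x)+\Psi(y)]+\Phi(x')+\Psi(y')\le(1+\varepsilon)\varphi(0)\le0.
\]
Thus $\varphi$ is finite on $U$. It is also concave. By (FA2) there are linear
functionals $\rho_t$ on $Z_t$ such that, for all finite pairs,
\begin{equation}
\Phi(x)+\Psi(y)+\sum_t\rho_t(x_t-y_t)\le0. \label{rho}
\end{equation}

There is $\delta\in(0,1]$ such that $\Phi\ge\Phi(x^\circ)-1$ on
$x^\circ+\delta(X-x^\circ)$. Indeed,
$x^\circ+k^{-1}(x^{[k]}-x^\circ)\to x^\circ$ for any sequence of programs
$x^{[k]}$. Applying (\ref{rho}) to $x^\circ+\delta(x-x^\circ)$ and
$x^\circ+\delta(y-x^\circ)$, we obtain, for all finite pairs,
\begin{equation}
\sum_t\rho_t(x_t-y_t)\le C:=\delta^{-1}\big(1-\Phi(x^\circ)+\sup|\Psi|\big).
\label{C}
\end{equation}
By (\ref{ell}) and (\ref{C}), the functional $\xi\mapsto\rho_t(M_t\xi)$ is
bounded on $L_\infty(\mathcal F,V_t)$. Let $u_t$ be the density of its
absolutely continuous part, and let $\Gamma_{t,k}$ be the events associated
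with its singular part in (FA3). Put $q_t=(M_t^+)^{\top}u_t$. By (\ref{xi}),
for all programs $x,y$ we have $|q_t(x_t-y_t)|\le2r_t|u_t|\in L_1$ and
\[
\rho_t\big(\chi_{\bar\Gamma_{t,k}}(x_t-y_t)\big)
=E\chi_{\bar\Gamma_{t,k}}q_t(x_t-y_t).
\]

Now take any $x\in X$, $y\in H$ and a finite set $J$. Let $x^{(J)}$ equal $x$
on $J$ and $y$ elsewhere. Let $x^{[k]}$ be obtained from $x^{(J)}$ by
replacing $x_t$ with $y_t$ on $\Gamma_{t,k}$ for each $t\in J$. Then
$(x^{[k]},y)$ is a finite pair and $x^{[k]}\to x^{(J)}$. Passing to the limit
in (\ref{rho}) and (\ref{C}), we find
\[
\Phi(x^{(J)})+\Psi(y)+\sum_{t\in J}Eq_t(x_t-y_t)\le0,\qquad
\sum_{t\in J}Eq_t(x_t-y_t)\le C.
\]
The components of $x$ and $y$ can be chosen independently for different $t$,
so the second inequality proves (b). Letting $J$ increase to $T$ in the first
gives (\ref{info}).\hfill$\square$

\textbf{6. Proof of Theorem 1.} The constants $c$ and $\kappa$ are now
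independent of $t$. By (\ref{bound}), $\sum_tE|p_t|_1<\infty$. Hence
(\ref{Phi}) defines a concave functional on all of $X$, which is continuous by
dominated convergence. We claim that
\begin{equation}
\Phi(x)\le0\quad\text{for all asymptotically feasible }x. \label{as}
\end{equation}
For finite $T$ this is (\ref{fin}) with $J=T$. For infinite $T$ and
$0<\varepsilon<1$, the program $(1-\varepsilon)x+\varepsilon\hat x$ has
asymptotic slack at least $\varepsilon\kappa>0$. It therefore violates only
finitely many constraints. Apply (\ref{fin}) and let $\varepsilon\to0$.

There is $\beta\ge0$ with $\Phi+\beta\gamma\le0$ on $H$. For finite $T$ take
$\beta=0$. For infinite $T$ apply (FA1) to the scalar constraint
$\gamma\ge0$, using (\ref{as}) and $\gamma(\hat x)>0$. Lemma 3 with
$\Psi=\beta\gamma$ and $y=x^{\rm ad}$ now gives (b) and (c). A solution exists
by step 1, and (\ref{qsum}) was derived from (b) and (D) in Section
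2.\hfill$\square$

\textbf{7. Proof of Theorem 2.} We keep the functional (\ref{Phi}). In view of
Lemma 3 with $\Psi=0$, it suffices to prove that $\Phi\le0$ on $H$. Let $S$ be
as in (G). By (\ref{as}) and continuity, $\Phi\le0$ on $Q(S)$.

Fix a finite set $J$ and put $S_0=S\setminus J^{\uparrow}$. Let $\mathcal R$
be the family of initial sets $R$ such that $S_0\subseteq R\subseteq S$ and
$\Phi\le0$ on $Q(R)$. It contains $S$. We show that it contains $S_0$.

Let $R_*$ be the intersection of a non-empty subfamily of $\mathcal R$ that is
linearly ordered by inclusion. As $T$ is countable, $R_*$ is the intersection
of a sequence $R_1\supseteq R_2\supseteq\cdots$ from this subfamily. Take
$x\in Q(R_*)$. Since $S\setminus R_*\subseteq J^{\uparrow}$, Lemma 1 gives
$y\in Q(S)$ equal to $x$ on $R_*$. The program equal to $y$ on $R_k$ and to
$x$ elsewhere belongs to $Q(R_k)$, because $R_k$ is initial. These programs
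converge to $x$, so $\Phi(x)\le0$. Thus $R_*\in\mathcal R$, and by Zorn's
lemma $\mathcal R$ has a minimal member $R$.

Suppose that $R\ne S_0$. The non-empty set $R\cap J^{\uparrow}$ contains no
infinite increasing sequence, so it has a maximal element $s$. This element is
also maximal in $R$. Hence $R'=R\setminus\{s\}$ is initial, and it contains
$S_0$. By (FA1) and (FA3) there are a non-negative
$p'_s\in L_1(\mathcal F_s,W_s)$ and a non-negative singular functional
$\sigma$, with associated events $\Gamma_k\in\mathcal F_s$, such that
\[
\Phi(x)+Ep'_sg_s(x)+\sigma(g_s(x))\le0\qquad(x\in Q(R')).
\]
Let $x\in Q(R')$. All $t\prec s$ lie in $R'$, so (F) applies to $x$ and gives
a program $\tilde x$. The programs
$\chi_{\Gamma_k}\tilde x+\chi_{\bar\Gamma_k}x$ belong to $Q(R')$ and converge
to $x$. For each of them the singular term equals
$\sigma(g_s(\tilde x))\ge0$. In the limit,
\[
\Phi(x)+Ep'_sg_s(x)\le0\qquad(x\in Q(R')).
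\]
By (\ref{max}), $p'_s=0$. Then $R'\in\mathcal R$, which contradicts the
minimality of $R$. So $\Phi\le0$ on $Q(S\setminus J^{\uparrow})$ for every
finite $J$.

Finally, let $x\in H$. The program equal to $x$ on $J$ and to $\hat x$
elsewhere belongs to $Q(T\setminus J^{\uparrow})$, so $\Phi$ is non-positive
at it. Letting $J$ increase to $T$ gives $\Phi(x)\le0$.\hfill$\square$

\textbf{8. Proof of Theorem 3.} Under (iii), condition (O) holds and $T$ has
no infinite increasing sequence. Then (G) holds with $S=T$, and Theorem 2
gives (i). Clearly (i) implies (ii).

Suppose that (iii) fails. An infinite chain contains an infinite monotone
sequence, so one of the two cases below occurs. In both, $\Omega$ is a single
point, $A_t=[-1,1]$, $\mathring x_t=0$ and $\hat x_t=1$. We put $g_t=1$
wherever $g_t$ is not otherwise specified. Conditions (A)--(E) will hold with
$c=2$, $\theta=1$ and $\kappa=1/2$. The terms of $L$ containing $q$ vanish.

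\textit{Case 1: there is a sequence $t_1\prec t_2\prec\cdots$.} Put
\[
g_{t_n}(x)=\sum_{i=1}^n2^{-i}x_{t_i},\qquad
F(x)=-\sum_{i=1}^\infty2^{-i}x_{t_i}.
\]
Condition (F) holds with $\tilde x_{t_n}=0$. Since $F=-\lim_ng_{t_n}$, we have
$v=0$, attained at $x=0$. Suppose that multipliers exist. The inequality
$L(0)\le0$ forces $p_t=0$ for $t$ outside the sequence. Evaluating $L\le0$ at
the two programs whose only non-zero component is $x_{t_i}=\pm1$, we get
\[
\sum_{n\ge i}p_{t_n}=1\quad\text{for every }i.
\]
This is impossible, because the tails of a convergent series tend to zero.

\textit{Case 2: there are elements $s\prec\cdots\prec t_2\prec t_1$.} Put
\[
g_{t_n}(x)=x_s+1/n,\qquad F(x)=-x_s.
\]
Condition (F) holds because $t_{n+1}\prec t_n$ and $g_{t_n}\ge g_{t_{n+1}}$.
Feasibility means $x_s\ge0$, so $v=0$. At $x=0$ all constraints are strict,
and $L(0)\le0$ forces $p=0$. But then $L(x)=1>v$ when $x_s=-1$.

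In either case (ii) fails.\hfill$\square$

\section{Corollaries and applications}

\textbf{1. Teams with a terminal date.} If time is bounded above, every chain
in the future of an agent is finite. Theorem 3 therefore gives the following.

\textbf{Corollary 1.} \textit{If countably many agents act at integer times
$n(t)\le N$, then stochastic Lagrange multipliers exist.}

This covers infinite static teams, finite horizons with infinitely many agents
at each date, and teams with an infinite past.

\textbf{2. Infinite horizon.} Let $\Delta_i(t)$ be the supremum, over $\omega$
and all admissible decisions, of the absolute change in a coordinate of $g_t$
caused by changing $a_i$ alone. We say that agent $i$ has \textit{fading
influence} if, for each $\varepsilon>0$, only finitely many $t$ satisfy
$\Delta_i(t)>\varepsilon$. This holds in particular when $a_i$ enters only
finitely many constraints.

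\textbf{Corollary 2.} \textit{Under (O), stochastic Lagrange multipliers exist
in each of the following cases:}

\begin{itemize}
\item[(i)] \textit{every agent has fading influence;}

\item[(ii)] \textit{the agents act at integer times, and those acting after
some date $N$ have fading influence;}

\item[(iii)] \textit{recourse is complete.}
\end{itemize}

\textit{Proof.} We verify (G). In case (i) take $S=\emptyset$, and in case
(ii) take $S=\{t:n(t)\le N\}$. For $x\in Q(S)$ there is $y\in Q$ equal to $x$
on $S$: use $y=\hat x$ in case (i) and Lemma 1 in case (ii). For finite $J$,
consider the program equal to $x$ on $J$ and to $y$ elsewhere. It differs from
$y$ at finitely many agents, all with fading influence. Its asymptotic slack
thus equals $\gamma(y)\ge0$. It tends to $x$ as $J$ increases to $T$.

In case (iii) take $S=\emptyset$. Given $x\in H$ and a finite set $J$, start
from the program equal to $x$ on $J$ and to $\hat x$ elsewhere. Run the
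recursion of Lemma 1 on $J^{\uparrow}\setminus J$; under complete recourse it
does not require the earlier constraints to hold. The result equals $x$ on $J$
and satisfies all constraints outside $J$. Again let $J$ increase to
$T$.\hfill$\square$

Case (ii) allows early decisions, such as the choice of capacities, to affect
all later constraints permanently. Case 1 in the proof of Theorem 3 shows what
can happen when every decision has a permanent effect. There $g_{t_n}$ is the
remaining stock of a resource, and $(p,q,\beta)=(0,0,1)$ is a system of
extended multipliers. The whole value of the resource is carried by $\beta$.

\textbf{3. Constraint relaxation almost surely.} Put
$A(\omega)=\prod_tA_t(\omega)$. Suppose that $F(x)=Ef(\omega,x(\omega))$,
where $f$ is jointly measurable, concave and continuous in $a\in A(\omega)$,
and $|f|$ is bounded by an integrable function of $\omega$. The pointwise
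maximum principle of \cite{EVZ} then extends to infinite teams.

\textbf{Corollary 3.} \textit{Assume (D), (O) and (G), and let the sets
$A_t(\omega)$ be bounded uniformly in $t$ and $\omega$. Let $(p,q)$ be the
multipliers of Theorem 2 and $\bar x$ a solution. Then, for almost all
$\omega$, the point $\bar x(\omega)$ maximizes}
\[
l(\omega,a)=f(\omega,a)+\sum_{t\in T}\big[p_t(\omega)g_t(\omega,a^t)
+(q_t-E_tq_t)(\omega)\,a_t\big]
\]
\textit{over $a\in A(\omega)$.}

\textit{Proof.} By (a) and (\ref{qsum}), the series is dominated termwise,
uniformly in $a$, by a series with an integrable sum. Hence $l(\omega,\cdot)$
is continuous a.s., and $El(\omega,x)=L(x)\le L(\bar x)$ for all $x\in X$.
Apply this to the program equal to $x$ on the event
$\{l(\omega,x)>l(\omega,\bar x)\}$ and to $\bar x$ elsewhere. It follows that
this event is null. Now consider the programs obtained from $\bar x$ by
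replacing finitely many components with the projections of rational vectors
onto $A_t(\omega)$. They form a countable family whose values are a.s.\ dense
in $A(\omega)$. Continuity completes the proof.\hfill$\square$

\textbf{4. The role of the assumptions.} In the following examples the
interval $(0,1)$ carries Lebesgue measure.

\textit{Example 1: (O) cannot be omitted from Theorem 1.} Let $T$ be the chain
$r\prec s\prec\cdots\prec t_2\prec t_1$, with $\Omega=(0,1)$ and $A_t=[-1,1]$.
Let $\mathcal F_r$ be trivial and let the other agents observe $\omega$. Put
\[
g_r=1,\quad g_s=\omega-a_s,\quad g_{t_n}=a_s-a_r,\quad F(x)=Ex_r.
\]
Conditions (A)--(F) hold, with $\hat x_r=-1$ and $\hat x_s=-1/2$, and $v=0$.
Inequality (c) at $x=0$ gives $p_r=p_s=0$. At the program with all components
equal to $1$ it then reads $1\le0$. So there are no extended multipliers.

\textit{Example 2: without (D), $q_t$ need not be integrable.} Let
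$\omega=(u,\varepsilon)$ be uniform on $(0,1)\times\{-1,1\}$. A single agent
observes $u$. Put $A_1=[-u,u]$, $g_1=1$ and $F(x)=E(\varepsilon x_1/u)$. Then
$v=0$ and $p_1=0$. If $q_1$ were integrable, (c) would force
$q_1-E_1q_1=-\varepsilon/u$, which is not integrable.

\textit{Example 3: singular parts cannot simply be discarded.} Let
$T=\{1\prec2\}$, $\Omega=(0,1)$ and $A_t=[-1,1]$. Let $\mathcal F_1$ be trivial
and let agent $2$ observe $\omega$. Put $g_1=a_1$, $g_2=a_1+\omega$ and
$F(x)=-Ex_1$. Conditions (A)--(F) hold and $v=0$. Take $\pi_1=0$ and a
non-negative $\pi_2\in L_\infty^*$ of norm one that is concentrated on each
interval $(0,1/k)$. Then $F+\pi_1(g_1)+\pi_2(g_2)=0$ on $H$. The absolutely
continuous parts of $\pi_1$ and $\pi_2$ vanish, but $F\le0$ fails on $H$.
Integrable multipliers are given instead by $p_1=1$, $p_2=0$.

\section{Appendix: Tools from functional analysis}

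\textbf{1.} We use two forms of the separation theorem.

\begin{itemize}
\item[\textbf{(FA1)}] Let $\Phi$ be a real concave function on a convex set
$U$. Let $h$ be a concave mapping of $U$ into a normed space ordered by a
convex cone, and let some value of $h$ be interior to the cone. If $\Phi\le0$
on $\{h\ge0\}$, then $\Phi+\pi(h)\le0$ on $U$ for some continuous linear
functional $\pi\ge0$.

\item[\textbf{(FA2)}] Let $\varphi$ be a real concave function on an absorbing
convex subset $U$ of a vector space. Then there is a linear functional $\rho$
with $\varphi+\rho\le\varphi(0)$ on $U$.
\end{itemize}

For (FA1) see \cite[Section 8.3, Theorem 1]{Luenberger}. Statement (FA2) is
the Hahn--Banach theorem applied to the directional derivative of $-\varphi$
at $0$, which is finite and sublinear.

\textbf{2.} Let $\mathcal G\subseteq\mathcal F$ be a $\sigma$-algebra.

\begin{itemize}
\item[\textbf{(FA3)}] (Yosida and Hewitt \cite{YH}.) Each
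$\pi\in L_\infty(\mathcal G,\mathbb R^m)^*$ has the form
$\pi(\xi)=Eu\xi+\sigma(\xi)$, where $u\in L_1(\mathcal G,\mathbb R^m)$ and
$\sigma$ is singular. The latter means that there are events
$\Gamma_1\supseteq\Gamma_2\supseteq\cdots$ in $\mathcal G$ with
$P(\Gamma_k)\to0$ and $\sigma(\xi)=\sigma(\chi_{\Gamma_k}\xi)$ for all $k$ and
$\xi$. If $\pi\ge0$, then $u\ge0$ and $\sigma\ge0$.
\end{itemize}

\textbf{3.} Let $A(\omega)\subseteq\mathbb R^m$ be a non-empty, compact, convex
and $\mathcal G$-measurable random set.

\begin{itemize}
\item[\textbf{(FA4)}] (\cite[Appendix II, Lemma 1]{AE}.) If $\xi$ is
integrable and $\xi\in A$ a.s., then $E(\xi\mid\mathcal G)\in A$ a.s.

\item[\textbf{(FA5)}] There are a $\mathcal G$-measurable vector $a^\circ$, a
$\mathcal G$-measurable $m\times m$ matrix $M$ and a constant $r=r(m)$ such
that $a^\circ+M\mathbb B\subseteq A\subseteq a^\circ+rM\mathbb B$, where
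$\mathbb B$ is the closed unit ball.
\end{itemize}

Statement (FA5) is a crude measurable version of John's ellipsoid theorem.

\textit{Proof of (FA5).} By the measurable maximum theorem
\cite[Theorem 18.19]{AB}, we can choose $\mathcal G$-measurable points
$a_0,\dots,a_m$ of $A$ such that each $a_k$, $k\ge1$, is at maximal distance
$d_k$ from the affine hull of its predecessors. Put $e_k=a_k-a_0$.

Fix $\omega$ and let $d=\dim A(\omega)$. Then $d_k>0$ for $k\le d$, and each
$a\in A$ can be written as $a=a_0+\sum_{k\le d}\lambda_ke_k$. Let
$w_1,\dots,w_d$ be the Gram--Schmidt orthonormalization of $e_1,\dots,e_d$. We
have $w_ke_j=0$ for $j<k$, $w_ke_k=d_k$, and $|w_k(b-a_0)|\le d_k$ for all
$b\in A$. Multiplying the expansion of $a-a_0$ by $w_k$ gives
$|\lambda_k|\le1+\sum_{j>k}|\lambda_j|$. Hence $|\lambda_k|\le2^m$.

Let $a^\circ$ be the mean of $a_0,\dots,a_m$, and let $M$ have the columns
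$e_k/(m+1)^2$. Every point of $a^\circ+M\mathbb B$ is a convex combination of
$a_0,\dots,a_m$, which gives the first inclusion. The bound on $\lambda_k$
gives the second, with $r=m(m+1)^2(2^m+1)$.\hfill$\square$

\end{document}
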